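# RELEVANCE SHIFT COLLAPSES LISTWISE DOMAIN-INVARIANT REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranker can be adapted to a new domain by learning features whose distribution over entire lists is the same in both domains. In classification, invariance under label shift costs as much error as the size of the shift. Its cost in ranking has been open, and we show that it is of a different kind. Suppose that documents are drawn independently given the query and their labels, and that the encoder processes one query-document pair at a time and retains the query. Then almost every shift in the relevance labels, however small, makes every exactly invariant ranker *no better than random on both domains*. If the lists are aligned to total variation distance $\delta$, the gain over random ranking in MRR, MAP or NDCG@$k$ is $O(\delta^{1/m})$, where $m$ is the first order at which the moments of the two label distributions cannot be matched. The exponent is optimal, and the bound involves the list length only through the size of this mismatch. Invariance at the item level, in contrast, costs nothing. Encoders that conceal the query can escape the collapse at each fixed list length, but we show that none ranks perfectly and remains invariant at all lengths. This last lower bound rests on the nonamenability of Thompson's group $F$.

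## 1 INTRODUCTION

Ranking models are often trained on a labeled source domain and deployed on a target domain without annotations. A standard way to improve their transfer is to learn features that have the same distribution in the two domains (Ben-David et al., 2007; Ganin et al., 2016). Xian et al. (2022) argued that, for ranking, this invariance should hold for whole *lists* and not only for individual *items*. They gave a generalization bound in terms of list-level alignment, and an adversarial method, ListDA, that enforces it.

An upper bound of this type does not say whether features that are both invariant and useful exist. For classification, Zhao et al. (2019) showed that the two goals conflict when the label distribution shifts. Xian et al. (2022, Section 6) observed that this argument does not extend to ranking, and left open what a shift in the relevance labels does. The difficulty is that a classifier's outputs reveal the label frequencies, whereas a perfect ranking does not reveal how many items are relevant. One could therefore hope that invariance in ranking is free.

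We show that this hope is correct for item-level invariance, and fails completely for listwise invariance. Our main result (Section 3) applies to every encoder that acts on one query-document pair at a time, followed by any ranking head. Up to a factor polylogarithmic in the shift, it reads

$$\text{list-level misalignment}+\text{loss of the query}\ \gtrsim\ \text{shift}\times(\text{gain over random ranking})^m .$$

In classification the errors are subtracted from the shift, so a small shift costs little accuracy. Here the shift is multiplied by the gain, so exact invariance removes the entire gain. We determine the optimal exponent $m$ for every pair of label distributions in our model. For binary relevance, $m\le3$ for almost every pair.

Section 4 examines the ways around this result. The most delicate is to use the query as a secret key that the discriminator cannot recover. This makes invariance free at each fixed list length. Nevertheless, for a suitable shift, every item-wise scorer pays an absolute constant on long lists. The proof uses the recent argument that Thompson's group $F$ is nonamenable (OpenAI, 2026), and the lower bound in turn implies that theorem. Proofs are in Appendix A.

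## 2 PRELIMINARIES

**Learning to Rank.** A list consists of a query $Q$, documents $X_1,\dots,X_\ell$, and labels $Y=(Y_1,\dots,Y_\ell)\in\{0,\dots,G\}^\ell$, where $0$ means irrelevant. An *item-wise encoder* $g$ computes features $Z_i=g(Q,X_i)$ in an arbitrary space $\mathcal V$. Both models trained by Xian et al. (2022) have this form. A *head* $h$ is any map, possibly randomized, from $Z=(Z_1,\dots,Z_\ell)$ to rankings. It may sort scores, sample from a Plackett-Luce model, or attend across the list. All spaces are standard Borel and all maps are measurable.

**Definition 1** (Metric). *A ranking metric $u$ is a $[0,1]$-valued function of the labels listed in rank order. It has weights $\omega\in\mathbb R^\ell_{\ge0}$ if exchanging the labels at ranks $a$ and $b$ changes it by at most $\omega_a+\omega_b$.*

Reciprocal rank and average precision have weights $\omega_a=1/a$, so $\|\omega\|_2<1.3$. NDCG@$k$ has weights with $\|\omega\|_2\le\sqrt k$. These facts are checked in the proof of Corollary 4.

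**Domain Adaptation.** For a domain $D\in\{S,T\}$, let $U_D(h\circ g)$ be the expected metric of the model, and let $U_D^0$ be that of a uniformly random ranking. Let $\mu_D^Z$ be the law of the feature list $Z$.

**Definition 2** (Misalignment and query loss). *The misalignment of $g$ is the total variation distance $\delta(g)=\mathrm{TV}(\mu_S^Z,\mu_T^Z)$. Its query loss is*

$$\eta(g)=\max_{D\in\{S,T\}}\ \inf_{\kappa_D}\ \mathbb P_D\big(\kappa_D(Z_i)\ne Q\text{ for some }i\big),$$

*where $\kappa_D$ ranges over maps from $\mathcal V$ to queries.*

The misalignment is the advantage of the optimal domain discriminator, which adversarial training aims to reduce. It vanishes exactly when the Wasserstein distance does. The query loss is zero if $g$ is injective on the query-document pairs of each domain separately, which is the item-wise form of the invertibility assumption of Xian et al. (2022).

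For comparison, the following is the total variation form of the lower bound of Zhao et al. (2019). It follows from the triangle inequality, applied to the laws of the true and the predicted labels.

**Theorem 1.** *For any classifier on features $Z$, the error rates on the two domains satisfy*

$$\mathcal E_S+\mathcal E_T\ge \mathrm{TV}(\mu_S^Y,\mu_T^Y)-\mathrm{TV}(\mu_S^Z,\mu_T^Z).$$

## 3 LOWER BOUND FOR LISTWISE INVARIANT REPRESENTATIONS

We consider lists generated as follows.

**Assumption 1.** *In each domain, $Y$ has an exchangeable law $\nu_D$ and is independent of $Q$. Given $(Q,Y)$, the documents are independent, and the law of $X_i$ depends only on $(Q,Y_i)$.*

**Assumption 2.** *In domain $D$, every label occurs with positive probability, and every list has at most $n_D\le\ell-2$ nonzero labels.*

Assumption 1 covers negative sampling with replacement from query-specific pools. The query and document distributions of the two domains may be unrelated. The bound $n_D$ may be a constant or comparable to $\ell$.

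An encoder can attenuate the signal in one domain, or merge some of its labels. The appropriate measure of shift must therefore discount such recodings. Let $e_j$ be the $j$-th elementary symmetric polynomial. For $w:\{0,\dots,G\}\to\mathbb R$ with $w(0)=0$, write $\bar w=\mathbb E_D[w(Y_1)]$ and define

$$\Phi_j^D(w)=\mathbb E_D\Big[e_j\Big(\frac{w(Y_1)-\bar w}{n_D},\dots,\frac{w(Y_\ell)-\bar w}{n_D}\Big)\Big].$$

This is a normalized joint central moment of $j$ distinct labels. It is homogeneous of degree $j$ in $w$.

**Definition 3** (Relevance shift). *For $2\le m\le\ell$, the relevance shift of order $m$ is*

$$\gamma_m=\min_{\max(\|w\|_\infty,\|w'\|_\infty)=1}\ \ \max_{2\le j\le m}\ \big|\Phi_j^S(w)-\Phi_j^T(w')\big| .$$

*We set $\gamma_1=0$.*

The shift depends only on the labels, and it is zero when $\nu_S=\nu_T$. We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\gamma_m>0$. For every item-wise encoder $g$, every head $h$, every metric with weights $\omega$, and both domains $D\in\{S,T\}$,*

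$$\big|U_D(h\circ g)-U_D^0\big|\le C_m\,(1+\|\omega\|_2)\,\log^2\!\Big(e+\frac1{\gamma_m}\Big)\left(\frac{\delta(g)+\eta(g)}{\gamma_m}\right)^{1/m},$$

*where $C_m$ depends only on $m$. Moreover, if $\delta(g)=\eta(g)=0$, then $Z$ is independent of $Y$ in both domains.*

The theorem holds even if the learner has unlimited labeled data from both domains. For an exactly aligned encoder with $\eta(g)=0$, it says that the optimal joint risk $\lambda_g^*$ in the bound of Xian et al. (2022) equals the joint risk of random ranking.

The mechanism is that informative features inherit the dependence among the labels of a list. By adding noise, an item-wise encoder can rescale this dependence, but it cannot change its shape. If the shapes differ between the domains, the only common scale is zero. To make this quantitative for arbitrary encoders and long lists, the proof constructs bounded complex-valued discriminators that detect exactly the kind of signal a ranking head can use.

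Two extensions follow from the same proof. First, $Q$ may be replaced by any function of the query that determines the law of $Z_i$ given $Y_i$. In particular, if this law does not depend on the query, the term $\eta$ can be dropped. Second, $\nu_D$ and $n_D$ may depend on the query, provided that $\gamma_m$ is replaced by its infimum over pairs of a source query and a target query.

The hypothesis $\gamma_m>0$ is generic. To state this, identify $\nu_D$ with the distribution of the label histogram, which is a point of a finite-dimensional simplex.

**Corollary 3** (Almost every shift). *Let $n_S,n_T\ge2G+1$. For Lebesgue-almost every pair $(\nu_S,\nu_T)$ we have $\gamma_{2G+1}>0$. For such a pair, every item-wise encoder with $\delta(g)=\eta(g)=0$ performs exactly as well as random ranking, under every head and every metric.*

The simplest concrete shift changes the number of relevant documents per list.

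**Corollary 4** (Bounds for MRR, MAP and NDCG). *Suppose that labels are binary, and that source and target lists contain exactly $k_S$ and $k_T$ relevant documents, where $k_S\ne k_T$ and $1\le k_S,k_T\le\ell/2$. Then $\gamma_2=0<\gamma_3$, and on both domains*

$$\mathrm{MRR}_D(h\circ g)\le\frac{k_D(1+\log\ell)}{\ell}+C\,\big(\delta(g)+\eta(g)\big)^{1/3},$$

*where $C$ depends only on $k_S$ and $k_T$. The gains over random ranking in MAP and NDCG@$k$ are at most $C(\delta+\eta)^{1/3}$ and $C\sqrt k\,(\delta+\eta)^{1/3}$, respectively.*

This is consistent with the passage reranking experiments of Xian et al. (2022). Their training lists are built with one positive and thirty sampled negatives in *both* domains, so the nominal shift is zero.

Finally, the moments in Definition 3 determine the exponent exactly.

**Theorem 5.** *Let $\nu_S,\nu_T$ satisfy Assumption 2, and suppose that $\gamma_{m-1}=0$, where $2\le m\le\ell+1$. There are domains with these label laws, a head, and one-bit item-wise encoders $g_t$ with the following properties as $t\downarrow0$.*

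1. *$\eta(g_t)=0$ and $\delta(g_t)=O(t^m)$. If $m=\ell+1$, then $\delta(g_t)=0$.*
2. *On at least one domain, the gain over random ranking is $\Omega(t)$ for a metric that depends only on the top-ranked label. For binary labels, this metric is NDCG@1.*

Thus an informative encoder with $\delta=\eta=0$ can exist if and only if $\gamma_\ell=0$. Otherwise, let $m^*$ be the least $m$ with $\gamma_m>0$. The largest gain possible with $\eta=0$ and misalignment at most $\delta$ is then $\Theta(\delta^{1/m^*})$ as $\delta\downarrow0$.

## 4 AVOIDING THE COLLAPSE

Theorem 2 combines three requirements: alignment of lists, an item-wise encoder, and retention of the query. We relax each in turn, keeping Assumption 1 only.

**Item-Level Alignment and Interacting Encoders.** If either of the first two requirements is dropped, invariance is free.

**Proposition 6.** *Suppose that the two domains have nonatomic query laws on disjoint sets. Let $f(Q,X_i)$ be a real-valued scorer whose law given $Q$ is nonatomic. Its ranking can be recovered from each of the following:*

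1. *an item-wise encoder with $\eta=0$ for which $Z_1$ has the same law in both domains;*
2. *an encoder that sees the whole list and has $\delta=\eta=0$.*

So there is no analogue of Theorem 1 for ranking with unrestricted encoders. For item-wise encoders that retain the query, item-level invariance costs nothing, while listwise invariance generically removes all ranking ability.

**Concealing the Query.** An item-wise encoder may also use the query as a source of shared randomness and then hide it. To study this without any condition on $\eta$, define for an item-wise scorer $f$

$$J_\ell(f)=\mathrm{err}_S(f)+\mathrm{err}_T(f)+\delta(f).$$

Here $\mathrm{err}_D$ is the probability that a list of length $\ell$ has a pair with $Y_i>Y_j$ and $f(Q,X_i)\le f(Q,X_j)$, and $\delta(f)$ is the misalignment of the score lists. If the scores are computed from features $g$, then $\delta(f)\le\delta(g)$.

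To vary $\ell$, we use *mixture* label laws. A vector $\theta$ of label proportions is drawn from a law $\pi_D$, and the labels are then i.i.d. from $\theta$. In this case $J_\ell(f)$ is nondecreasing in $\ell$.

**Theorem 7.**

1. *Suppose that the query laws are nonatomic, and that each document reveals its label and carries an independent uniform random variable. For all $\ell$, $G$ and $\varepsilon>0$, there is a finite-valued item-wise scorer with $J_\ell(f)\le\varepsilon$ for every pair of exchangeable label laws.*
2. *There are $G$, finitely supported laws $\pi_S,\pi_T$, and a constant $c>0$ such that, for all domains with these mixture label laws, every real-valued item-wise scorer has $\lim_{\ell\to\infty}J_\ell(f)>c$. Moreover, for each $N$ there is $\ell_0(N)$ such that $J_\ell(f)>c$ whenever $\ell\ge\ell_0(N)$ and $f$ takes at most $N$ values.*

The first part shows that $\eta$ cannot be removed from Theorem 2. Its scorer uses a number of values that grows as a tower of exponentials. The second part shows that a constant tradeoff survives at every finite precision.

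The link to group theory is as follows. If a scorer separates the labels, then changing the label proportions composes its score distribution function with a piecewise linear homeomorphism of $[0,1]$. An invariant scorer therefore yields a distribution that is almost invariant under a group of such maps, which we can arrange to be Thompson's group $F$. The use of nonamenability is unavoidable for these shifts: if $F$ were amenable, the lower bound would be false (Remark 12).

## 5 RELATED WORK

**Limits of Invariant Representations.** The conflict between invariance and accuracy in classification was identified by Zhao et al. (2019), with related observations by Wu et al. (2019) and Johansson et al. (2019). Tachet des Combes et al. (2020) correct for it by reweighting, and Zhao et al. (2022) study the tradeoff for classification and regression. The lower bounds in this line of work tend to zero with the shift. To our knowledge, Theorem 2 is the first such bound for list-level alignment. The quantile transform in Proposition 6 is standard, for example in fair learning (Feldman et al., 2015).

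**Mixtures and Moment Matching.** The principle that the first mismatched moment governs statistical distance is familiar from mixture estimation (Heinrich & Kahn, 2018) and multi-reference alignment (Bandeira et al., 2020). Vandermeulen & Scott (2019) prove identifiability from grouped samples, and Wei & Nguyen (2022) prove inverse bounds for mixtures of product distributions. In our problem both noise channels are chosen adversarially on an arbitrary space, and the labels need not be a mixture of i.i.d. sequences. Our use of bounded product test functions and polynomial inequalities is in the spirit of population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017).

**Hiding Order Statistics and Amenability.** The first part of Theorem 7 is an application of the order-statistics-indistinguishable sets of Gravin et al. (2023). The recursion in Lemma 11 is due to OpenAI (2026), and Juschenko (2026) presents it for finite sets of dyadic rationals. We reproduce the argument because we need it for sets of real numbers. Our contribution there is the reduction from ranking.

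## 6 CONCLUSION

For item-wise encoders that retain the query, the cost of listwise invariance is governed by the moments of the label distributions, and for almost every shift exact invariance removes all ranking ability. This suggests that ListDA should be paired with lists of matched label composition, or with encoders that let items interact.

Our results require conditionally independent documents, and the approximate bounds use total variation distance. The second part of Theorem 7 concerns one constructed shift and the probability of an imperfect ranking, with constants that we have not computed. Whether it extends to the fraction of misordered pairs is open.

## A OMITTED PROOFS

Write $P\psi=\int\psi\,\mathrm dP$. We will use the elementary bounds

$$|e_j(x)|\le\frac{\|x\|_1^j}{j!},\qquad |e_j(x+d)-e_j(x)|\le\|d\|_1\,(\|x\|_1+\|d\|_1)^{j-1}. \tag{1}$$

Since a list has at most $n_D$ nonzero labels and $w(0)=0$, we also have

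$$\ell|\bar w|\le n_D\|w\|_\infty,\qquad \sum_{i}|w(Y_i)-\bar w|\le2n_D\|w\|_\infty. \tag{2}$$

In particular, $\gamma_m\le4$.

The proof of Theorem 2 uses three lemmas. The first two concern a single query in each domain. Let $P_y$ and $P'_y$ be the laws of the feature of a document with label $y$ in the source and in the target. The laws of the feature lists are then

$$\mu=\mathbb E_S\Big[\bigotimes_iP_{Y_i}\Big],\qquad \mu'=\mathbb E_T\Big[\bigotimes_iP'_{Y_i}\Big].$$

Call $\psi:\mathcal V\to[-1,1]$ *admissible* if $P_0\psi=0$ and $P_0\psi^2\le1/\ell$. We first show that alignment prevents admissible functions from detecting relevance.

**Lemma 8.** *Let $\delta=\mathrm{TV}(\mu,\mu')$ and $\gamma=\gamma_m>0$. Every admissible $\psi$ satisfies*

$$\min\Big\{1,\ n_S\max_y|P_y\psi|\Big\}\le C\log^2(e+1/\gamma)\,(\delta/\gamma)^{1/m},$$

*where $C$ depends only on $m$.*

*Proof.* Constants below depend only on $m$. Let $\chi_1=\psi^2$ and $\chi_2=\psi$. Let $\bar P=\mathbb E_S[P_{Y_1}]$ and $\bar P'=\mathbb E_T[P'_{Y_1}]$. For $k=1,2$, define

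$$w_k(y)=n_S(P_y-P_0)\chi_k,\qquad w'_k(y)=n_T(P'_y-P'_0)\chi_k,\qquad b_k=\ell(\bar P'-\bar P)\chi_k .$$

Let $A$ be the largest of the six numbers $\|w_k\|_\infty$, $\|w_k'\|_\infty$, $|b_k|$. Since $w_2(y)=n_SP_y\psi$, it suffices to bound $\tau=\min(1,A)$. We may assume $A>0$.

Define random vectors $x_k,x'_k\in\mathbb R^\ell$, under the source and target label laws respectively, by

$$x_{ki}=(P_{Y_i}-\bar P)\chi_k=\frac{w_k(Y_i)-\bar w_k}{n_S},\qquad x'_{ki}=(P'_{Y_i}-\bar P)\chi_k=\frac{w'_k(Y_i)-\bar w'_k}{n_T}+\frac{b_k}{\ell}.$$

By (2), their $\ell_1$ norms are at most $3A$. For $\zeta\in\mathbb C^2$, let

$$\Delta_j(\zeta)=\mathbb E_S[e_j(\zeta_1x_1+\zeta_2x_2)]-\mathbb E_T[e_j(\zeta_1x'_1+\zeta_2x'_2)].$$

This is a homogeneous polynomial of degree $j$. Put $t_0=1/(6\max(1,A))$, so that $6At_0=\tau$. By (1),

$$|\Delta_j(\zeta)|\,t_0^j\le2\tau^j/j!\qquad\text{when }|\zeta_1|,|\zeta_2|\le1. \tag{3}$$

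*Step 1: bounded discriminators.* Take $\zeta=(-\alpha,\mathrm i\beta)$ with $\alpha\in[\frac12,1]$ and $\beta\in[0,\frac12]$. Let $\xi=\zeta_1\chi_1+\zeta_2\chi_2$ and $\xi_0=\bar P\xi$. Then

$$|1+\xi|^2=(1-\alpha\psi^2)^2+\beta^2\psi^2\le1-(2\alpha-\alpha^2-\beta^2)\psi^2\le1 .$$

By convexity, $|1+t\xi|\le1$ for $t\in[0,1]$. Integrating $\prod_i(1+t\xi(z_i))$ against $\mu-\mu'$, and expanding each factor around $1+t\xi_0$, gives

$$\Big|\sum_{j=1}^\ell\Delta_j(\zeta)\,t^j(1+t\xi_0)^{\ell-j}\Big|\le2\delta. \tag{4}$$

Admissibility and (2) give $\ell|\xi_0|\le\ell|\bar P\chi_1|+\ell|\bar P\chi_2|\le1+2A$. Hence $t_0\ell|\xi_0|\le\frac12$. It follows that $|1+t\xi_0|^r\le2$ for all $t\in[0,t_0]$ and all integers $r$ with $|r|\le\ell$.

*Step 2: extracting the low orders.* Fix an integer $M\ge m$, let $M'=\min(M,\ell)$, and consider

$$p(t)=\sum_{j=1}^{M'}\Delta_j(\zeta)\,t^j(1+t\xi_0)^{M'-j}.$$

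This polynomial has degree at most $M$. Multiply the sum in (4) by $(1+t\xi_0)^{M'-\ell}$, and bound the terms with $j>M'$ by (3). For $t\in[0,t_0]$ this gives

$$|p(t)|\le4\delta+4\sum_{j>M}\frac{\tau^j}{j!}\le4\Big(\delta+\frac{\tau^m}{M!}\Big).$$

Let $R=M^{2m}(\delta+\tau^m/M!)$. Markov's inequality for polynomials states that differentiating a polynomial of degree at most $M$ multiplies its supremum on $[0,t_0]$ by at most $2M^2/t_0$. So, for $j\le m$, the coefficient $p_j$ of $t^j$ satisfies $|p_j|t_0^j\le CR$. Now

$$p_j=\Delta_j(\zeta)+\sum_{1\le r<j}\Delta_r(\zeta)\binom{M'-r}{j-r}\xi_0^{\,j-r},\qquad M'|\xi_0|t_0\le\tfrac12 .$$

By induction on $j$,

$$|\Delta_j(\zeta)|\,t_0^j\le CR\qquad(1\le j\le m). \tag{5}$$

The supremum over our rectangle of values of $(\alpha,\beta)$ is a norm on the finite-dimensional space of homogeneous polynomials of degree $j$ in $\zeta$. By equivalence of norms, (5) also holds at $\zeta=(1,0)$ and $\zeta=(0,1)$, with a larger $C$.

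*Step 3: using the shift.* At these two points, the case $j=1$ of (5) gives $t_0|b_k|\le CR$. By (1), deleting $b_k/\ell$ from every coordinate of $x_k'$ changes $e_j$ by at most $|b_k|(3A)^{j-1}$. Since $3At_0\le1$, we obtain

$$t_0^j\,\big|\Phi_j^S(w_k)-\Phi_j^T(w_k')\big|\le CR\qquad(2\le j\le m,\ k=1,2).$$

If $A=|b_k|$ for some $k$, then $\gamma\tau^m\le4\tau=24t_0|b_k|\le CR$. Otherwise $A=\max(\|w_k\|_\infty,\|w'_k\|_\infty)$ for some $k$. Definition 3 and homogeneity then give $\gamma(At_0)^j\le CR$ for some $j\le m$, and $At_0=\tau/6$. In both cases,

$$\gamma\tau^m\le C_0M^{2m}\big(\delta+\tau^m/M!\big).$$

Choose $M=\lceil C_1\log(e+1/\gamma)\rceil$, with $C_1$ large enough that $M\ge m$ and $C_0M^{2m}/M!\le e^{-M}/2\le\gamma/2$. Then $\tau\le M^2(2C_0\delta/\gamma)^{1/m}$. $\square$

Next we show that admissible functions capture everything a head can exploit.

**Lemma 9.** *Suppose that $n_S|P_y\psi|\le s$ for every label $y$ and every admissible $\psi$. On source lists, the expected metric of every head is within $2Bs$ of that of random ranking, where $B=1+\sqrt2\,\|\omega\|_2$.*

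*Proof.* Condition on the multiset of labels. Write it as $y_1,\dots,y_\ell$, with the $k\le n_S$ nonzero labels first. By exchangeability, the list consists of $\ell$ tokens in uniformly random order, where token $i$ has label $y_i$ and an independent feature $V_i\sim P_{y_i}$.

In *experiment $j$*, tokens $1,\dots,j$ have their true feature laws, and all other tokens have law $P_0$. Experiment $k$ is the real one. In experiment $0$ the ranking is independent of the placement of the labels, so it performs as random ranking does.

Fix $j<k$ and let $L=\ell-j$. In experiment $j$, define

$$\varphi(z)=\mathbb E[u\mid V_{j+1}=z]-\mathbb E[u].$$

Then $|\varphi|\le1$ and $P_0\varphi=0$. Passing to experiment $j+1$ changes the expected metric by $P_{y_{j+1}}\varphi$. We bound $\sigma^2=P_0\varphi^2=\mathbb E[u\,\varphi(V_{j+1})]$.

Condition on the feature list, the output ranking, and the positions of tokens $1,\dots,j$. The other tokens have i.i.d. features, so they are assigned uniformly to the set $I$ of the $L$ remaining positions. For $a\in I$, let $r_a$ be the rank of position $a$, and let $u_a$ be the conditional mean of $u$ given that token $j+1$ is at $a$. Exchanging two tokens shows that $|u_a-u_b|\le\omega_{r_a}+\omega_{r_b}$. With $\bar u\in[0,1]$ the average of the $u_a$,

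$$\sum_{a\in I}(u_a-\bar u)^2=\frac1{2L}\sum_{a,b\in I}(u_a-u_b)^2\le2\|\omega\|_2^2 .$$

By Cauchy-Schwarz and the independence of $V_{j+1},\dots,V_\ell$,

$$\sigma^2=\frac1L\,\mathbb E\sum_{a\in I}u_a\varphi(Z_a)\le\frac1L\,\mathbb E\Big|\sum_{i>j}\varphi(V_i)\Big|+\frac{\sqrt2\|\omega\|_2}{L}\,\mathbb E\Big(\sum_{i>j}\varphi(V_i)^2\Big)^{1/2}\le\frac{B\sigma}{\sqrt L}.$$

So $\sigma\le B/\sqrt L$, and $\varphi/(B\sqrt{\ell/L})$ is admissible. The total change from experiment $0$ to experiment $k$ is therefore at most

$$\frac{Bs\sqrt\ell}{n_S}\sum_{j=0}^{n_S-1}\frac1{\sqrt{\ell-j}}\le\frac{2Bs\sqrt\ell}{n_S}\big(\sqrt\ell-\sqrt{\ell-n_S}\big)\le2Bs .\qquad\square$$

The last lemma reduces the general case to single queries. Let $\mu_{D,q}$ be the law of $Z$ in domain $D$ given $Q=q$.

**Lemma 10.** *There is a law $\Pi$ on pairs of queries, whose first marginal is the source query law, such that*

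$$\mathbb E_{(q,q')\sim\Pi}\big[\mathrm{TV}(\mu_{S,q},\mu_{T,q'})\big]\le10\,\delta(g)+12\,\eta,$$

*where $\eta$ is any prescribed number larger than $\eta(g)$.*

*Proof.* Write $\delta=\delta(g)$, and choose decoders $\kappa_S,\kappa_T$ with failure probabilities at most $\eta$. Draw a source list with query $q$. Draw the feature $V$ of one more irrelevant document for $q$, and set $q'=\kappa_T(V)$. Let $\Pi$ be the law of $(q,q')$. Given $(q,q')$, the list $Z$ has law $\mu_{S,q}$.

The map $\kappa_T$ is nonconstant on a target list with probability at most $\eta$, and hence on a source list with probability at most $\delta+\eta$. Let $i,i'$ be the first two positions with label $0$, which exist by Assumption 2. The pair $(Z_i,V)$ has the same law as $(Z_i,Z_{i'})$. So each of the events $q'\ne\kappa_T(Z_i)$ and $\kappa_T(Z_i)\ne\kappa_T(Z_1)$ has probability at most $\delta+\eta$. Consequently,

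$$(q,q')=(\kappa_S(Z_1),\kappa_T(Z_1))$$

except with probability $2\delta+3\eta$.

Perform the symmetric construction from a target list with query $q'$. It gives a law $\Pi'$ of $(q,q')$, the conditional list law $\mu_{T,q'}$, and the same identity with the same error bound.

The two laws of $(q,q',Z)$ are thus within $\delta+2(2\delta+3\eta)=5\delta+6\eta$ in total variation. So are their marginals $\Pi$ and $\Pi'$. Replacing $\Pi'$ by $\Pi$ in the second law and applying the triangle inequality proves the claim. $\square$

*Proof of Theorem 2.* By symmetry, take $D=S$. For a pair $(q,q')$, let $s$ be the right side of Lemma 8 with $\delta=\mathrm{TV}(\mu_{S,q},\mu_{T,q'})$. If $s<1$, Lemmas 8 and 9 bound the absolute gain on query $q$ by $2Bs$. If $s\ge1$, the same bound is trivial. Average over $\Pi$, apply Jensen's inequality and Lemma 10, and let $\eta\downarrow\eta(g)$.

Now suppose $\delta(g)=\eta(g)=0$. For any $\phi:\mathcal V\to[0,1]$, the function $(\phi-P_0\phi)/\sqrt\ell$ is admissible. Lemma 8 therefore gives $\max_y\mathrm{TV}(P_y,P_0)\le\sqrt\ell\,s$ for the feature laws of query $q$. The same averaging shows that these laws coincide for almost every $q$. Since $Y$ is independent of $Q$, it is independent of $Z$. $\square$

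*Proof of Corollary 3.* Let $m=2G+1$. Consider the smooth map

$$(\nu_S,\nu_T,w,w')\mapsto\big(\Phi_j^S(w)-\Phi_j^T(w')\big)_{j=2}^m\in\mathbb R^{2G}.$$

Here $(\nu_S,\nu_T)$ ranges over the interior of the product of the two simplices, whose dimension we denote by $d$. The pair $(w,w')$ ranges over the Euclidean unit sphere, of dimension $2G-1$.

We claim that the map is a submersion. Suppose that $w\ne0$; the case $w'\ne0$ is symmetric. Let $k=(k_1,\dots,k_G)$ be the histogram of nonzero labels. For fixed $\bar w$, the quantity $e_j(w(Y_1)-\bar w,\dots,w(Y_\ell)-\bar w)$ is the coefficient of $z^j$ in

$$(1-z\bar w)^\ell\prod_{y=1}^G\Big(1+\frac{zw(y)}{1-z\bar w}\Big)^{k_y}.$$

It is a polynomial in $k$ with leading part $\langle w,k\rangle^j/j!$. These polynomials for $2\le j\le m$, together with $1$ and $\langle w,k\rangle$, have distinct degrees, all at most $n_S$. A polynomial of degree at most $n_S$ that vanishes on $\{k\in\mathbb Z_{\ge0}^G:\sum_yk_y\le n_S\}$ is zero, so they are linearly independent on this set. Perturbations of $\nu_S$ that preserve its total mass and $\bar w$ can therefore move $(\Phi_j^S(w))_{j=2}^m$ in every direction. This proves the claim.

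The zero set of the map is thus empty or a manifold of dimension $d+(2G-1)-2G=d-1$. Its projection to $(\nu_S,\nu_T)$ has measure zero. Outside this projection $\gamma_m>0$, by homogeneity and compactness, and Theorem 2 applies. $\square$

*Proof of Corollary 4.* We first verify the weights. If exchanging ranks $a<b$ changes the reciprocal rank, then both of its values are at most $1/a$. With $K$ relevant documents, average precision is $K^{-1}\sum1/\max(r,r')$, summed over pairs $r\le r'$ of relevant ranks. The terms involving a document at rank $a$ contribute at most $1/a$ in total. So $\omega_a=1/a$ works for both metrics. For NDCG@$k$ with discount $1/\log_2(1+a)$, the ideal DCG is at least the largest gain in the list. So we may take $\omega_a=1/\log_2(1+a)$ for $a\le k$, and $\omega_a=0$ otherwise.

Now take $n_D=k_D$, put $p=k_D/\ell$, and identify $w$ with the number $w(1)$. The centered labels sum to zero, so Newton's identities give

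$$\Phi_2^D(w)=-\frac{1-p}{2k_D}\,w^2,\qquad\Phi_3^D(w)=\frac{(1-p)(1-2p)}{3k_D^2}\,w^3 .$$

The second moments can be matched by rescaling, so $\gamma_2=0$. Any nonzero matching pair has both $w\ne0$ and $w'\ne0$. The ratio

$$\frac{(\Phi_3^D)^2}{|\Phi_2^D|^3}=\frac{8(1-2p)^2}{9k_D(1-p)}$$

does not depend on $w$, and is strictly decreasing in $k_D\le\ell/2$. Hence $\gamma_3>0$.

The same argument applies to the limiting coefficients at $p=0$. So $\gamma_3$ has a positive limit as $\ell\to\infty$, and is bounded below in terms of $k_S$ and $k_T$ alone. Finally, random ranking has MRR at most $(k_D/\ell)\sum_{a\le\ell}1/a$. Apply Theorem 2. $\square$

*Proof of Theorem 5.* Choose $(w,w')$, normalized as in Definition 3, with $\Phi_j^S(w)=\Phi_j^T(w')$ for $2\le j<m$. The equality also holds for $j=1$, where both sides vanish. By symmetry, assume $w\ne0$.

Give each domain a single query of its own, so that $\eta=0$. Let each document consist of its label and an independent uniform variable. In the source, put $x_i=(w(Y_i)-\bar w)/n_S$, and let $g_t$ output $Z_i\in\{-1,1\}$ with conditional mean $tx_i$, where $t\le\frac12$. Do the same in the target with $w'$ and $n_T$. For a set $I$ of $j$ positions,

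$$\mathbb E_S\prod_{i\in I}Z_i=t^j\,\Phi_j^S(w)\Big/\binom\ell j,$$

and similarly in the target. The Fourier coefficients of the two laws on $\{-1,1\}^\ell$ therefore agree below order $m$, and the others are $O(t^m)$. This proves the first property.

Let the head put at the top a uniformly random position $a$ among those maximizing $Z_a$. Let $\mathbb E_0$ denote the source expectation at $t=0$, under which $(Z,a)$ is independent of $Y$. The density at parameter $t$ relative to this law is $\prod_i(1+tZ_ix_i)$. Since $\mathbb E_0x_a=0$ and $\mathbb E_0\sum_iZ_i=0$, exchangeability gives

$$\mathbb E_S[x_a]=t\,\mathbb E_0\Big[x_a\sum_iZ_ix_i\Big]+O(t^2)=t\,\mathbb E_0[Z_a]\,\big(\mathbb E_S[x_1^2]-\mathbb E_S[x_1x_2]\big)+O(t^2).$$

The coefficient of $t$ equals $\frac12(1-2^{1-\ell})\,\mathbb E_S[(x_1-x_2)^2]$, which is positive by Assumption 2. So the metric $(1+w(Y_a))/2$ has gain $\Omega(t)$. For binary labels, negate $(w,w')$ if necessary so that $w(1)>0$. This metric is then an increasing affine function of NDCG@1. $\square$

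*Proof of Proposition 6.* By the isomorphism theorem for nonatomic standard probability spaces, there is a map $\iota$ that sends the query of each domain to a uniform variable on $[0,1]$, invertibly up to null sets. Let $H_q$ be the distribution function of $f(Q,X_1)$ given $Q=q$. For the first part, take $Z_i=(\iota(Q),H_Q(f(Q,X_i)))$. It is uniform on $[0,1]^2$ in both domains, and its second coordinate preserves the order almost surely. For the second part, replace the second coordinate by the rank of item $i$. By exchangeability, the rank vector is uniform and independent of $Q$. $\square$

For Theorem 7, recall that Thompson's group $F$ consists of the increasing piecewise linear homeomorphisms of $[0,1]$ with finitely many breakpoints, all dyadic, and with slopes that are powers of $2$. Call an interval *standard* if it has the form $[i2^{-r},(i+1)2^{-r}]$ and lies in $(0,1)$. We use three known facts.

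- The group $F$ is generated by two elements $a,b$. For pairs $I<J$ and $I'<J'$ of disjoint standard intervals, some element of $F$ maps $I$ affinely onto $I'$ and $J$ affinely onto $J'$ (see Cannon et al., 1996).
- The closed unit ball of an infinite-dimensional real Hilbert space has a Lipschitz self-map $\Psi$ with $\inf_v\|\Psi(v)-v\|>0$ (Benyamini & Sternfeld, 1983).
- For all $M$ and $\varepsilon>0$, there are $N$ and a random strictly increasing map $\phi:\{1,\dots,M\}\to\{1,\dots,N\}$ with $\mathrm{TV}(\phi(I),\phi(J))\le\varepsilon$ for all sets $I,J$ of equal size (Gravin et al., 2023, Lemma 2.4).

**Lemma 11** (after OpenAI, 2026). *There are $\varepsilon_0>0$ and a finite family $\mathcal J$ of standard intervals such that no random finite set $B\subset[0,1]$ satisfies all of*

$$\mathbb P(B\text{ meets every interval of }\mathcal J)\ge1-\varepsilon_0,\qquad\mathrm{TV}(aB,B)\le\varepsilon_0,\qquad\mathrm{TV}(bB,B)\le\varepsilon_0 .$$

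*Proof.* Let $\Psi$ be $L$-Lipschitz with $\|\Psi(v)-v\|\ge d>0$ for all $v$. Fix an integer $K>\max(1,32L^2/d^2)$ and disjoint standard intervals $I_1<\dots<I_K$. Let $I_{ij}$ be the image of $I_j$ under the increasing affine map from $[0,1]$ onto $I_i$, and let $\mathcal J=\{I_{ij}\}$.

For a finite set $B$, let $B_I$ be $B\cap I$ rescaled affinely from $I$ to $[0,1]$. Define $p(B)=0$ if some $B_{I_j}$ is empty, and otherwise

$$p(B)=\Psi\Big(\frac1K\sum_jp(B_{I_j})\Big).$$

In the second case every $B_{I_j}$ has fewer points than $B$, so the recursion terminates. Put

$$v=\frac1K\sum_ip(B_{I_i}),\qquad z_i=\frac1K\sum_jp(B_{I_{ij}}).$$

If $B$ meets every interval of $\mathcal J$, then $v=K^{-1}\sum_i\Psi(z_i)$, and so

$$d^2\le\|v-\Psi(v)\|^2\le\frac{L^2}{K}\sum_i\|z_i-v\|^2. \tag{6}$$

For each disjoint pair $I<J$ among the intervals $I_i$ and $I_{ij}$, choose $\sigma\in F$ mapping it affinely onto $(I_1,I_2)$. Then $B_I=(\sigma B)_{I_1}$ and $B_J=(\sigma B)_{I_2}$. Let $W\ge1$ bound the word lengths of these finitely many elements, and set $\varepsilon_0=1/(KW)\le\frac12$.

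Suppose that $B$ satisfies the three conditions. Then $\mathrm{TV}(\sigma B,B)\le1/K$ for every chosen $\sigma$. So, for each disjoint pair, $\mathbb E\langle p(B_I),p(B_J)\rangle$ is within $2/K$ of $\rho=\mathbb E\langle p(B_{I_1}),p(B_{I_2})\rangle$.

Each of $\|v\|^2$, $\|z_i\|^2$ and $\langle z_i,v\rangle$ is an average of inner products, of which a fraction $1/K$ come from pairs that are not disjoint. Their expectations are therefore within $4/K$ of $\rho$, and $\mathbb E\|z_i-v\|^2\le16/K$. By (6), $d^2/2\le16L^2/K$, contradicting the choice of $K$. $\square$

*Proof of Theorem 7.* For the first part, split $\{1,\dots,M\}$ into $G+1$ consecutive blocks of size $M_0$. A document with label $y$ uses its uniform variable to pick a uniformly random slot in block $y$. The query generates the map $\phi$, with accuracy $\varepsilon/2$, and the score is the image of the slot under $\phi$. Every list is ranked correctly.

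The slots are distinct except with probability at most $\ell^2/M_0$. Given a set $I$ of $\ell$ distinct slots, exchangeability makes the score list a uniformly random ordering of $\phi(I)$. Hence $\delta(f)\le\varepsilon/2+2\ell^2/M_0$, which is at most $\varepsilon$ for large $M_0$.

For the second part, let $n=\lceil2/\varepsilon_0\rceil$, $c=\varepsilon_0/4$ and $\mathcal S=\{a^i,b^i:0\le i<n\}$. Choose dyadic points $0=t_0<\dots<t_{G+1}=1$ that include all breakpoints of the maps in $\mathcal S$. For $\sigma\in\mathcal S$, define label proportions

$$\theta^\sigma_y=\sigma(t_{y+1})-\sigma(t_y)>0 .$$

Make the grid fine enough that every $\theta_y^\sigma$ is less than the length of each interval of $\mathcal J$. Let $\pi_S$ and $\pi_T$ be the laws of $\theta^{a^i}$ and $\theta^{b^i}$, with $i$ uniform on $\{0,\dots,n-1\}$.

Fix a scorer. In either domain, let $H_{q,y}$ be the distribution function of the score of a document with label $y$ for query $q$. Call $q$ *ordered* if, whenever $y>y'$, a draw from $H_{q,y}$ almost surely exceeds an independent draw from $H_{q,y'}$. If $q$ is not ordered, an infinite list contains an error almost surely. So $\mathrm{err}_D$ converges to the probability $\epsilon_D$ that the query is not ordered. Let $\delta_\infty$ be the limit of $\delta(f)$, which is the total variation distance between the infinite score sequences. Suppose for contradiction that $\epsilon_S+\epsilon_T+\delta_\infty\le c$.

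Given $q$ and $\theta^\sigma$, the scores are i.i.d. with distribution function $H_q^\sigma=\sum_y\theta_y^\sigma H_{q,y}$. Let $q$ be ordered and $s\in\mathbb R$. There is a label $y$ such that $H_{q,y'}(s)=1$ for $y'<y$ and $H_{q,y'}(s)=0$ for $y'>y$. Since $\sigma$ is affine on $[t_y,t_{y+1}]$,

$$H_q^\sigma(s)=\sigma(t_y)+\theta_y^\sigma H_{q,y}(s)=\sigma\big(H_q^{\mathrm{id}}(s)\big). \tag{7}$$

For an ordered query, distinct labels share no atom. So every jump of $H_q^\sigma$ is shorter than every interval of $\mathcal J$. By right continuity, $H_q^\sigma$ takes a value in each such interval at some rational point.

For a finite set $E\subset\mathbb Q$, let $B_D$ be the random set $H_Q^\sigma(E)$ in domain $D$. By the previous paragraph, we can choose $E$ so large that $B_S$ meets every interval of $\mathcal J$ with probability at least $1-\epsilon_S-\varepsilon_0/2\ge1-\varepsilon_0$. By the law of large numbers, $B_D$ is the same function of the infinite score sequence in both domains. Thus $\mathrm{TV}(B_S,B_T)\le\delta_\infty$.

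By (7), $B_S=a^iH_Q^{\mathrm{id}}(E)$ except with probability $\epsilon_S$, where $i$ is uniform and independent of $Q$. The same holds for $B_T$ with $b$ and $\epsilon_T$. Replacing $i$ by $i+1$ changes its law by $1/n$, so

$$\mathrm{TV}(aB_S,B_S)\le\tfrac1n+2\epsilon_S\le\varepsilon_0,\qquad\mathrm{TV}(bB_S,B_S)\le\tfrac1n+2\epsilon_T+2\delta_\infty\le\varepsilon_0 .$$

This contradicts Lemma 11.

Finally, suppose the scorer takes at most $N$ values, which we relabel in order as $1,\dots,N$. Each query determines a $(G+1)\times N$ stochastic matrix, and $J_\ell$ is a weakly continuous function of the laws of this matrix in the two domains. The space of such pairs of laws is compact, and every pair arises from some domains and scorer. The closed sets $\{J_\ell\le c\}$ decrease with $\ell$ and have empty intersection, so one of them is empty. $\square$

**Remark 12.** The second part of Theorem 7, for any label laws of the form constructed above, implies that $F$ is nonamenable. Suppose that $F$ were amenable. For every $\varepsilon>0$, there would be a finite set $\Sigma\subset F$ with $|\sigma\Sigma\,\triangle\,\Sigma|\le\varepsilon|\Sigma|$ for all $\sigma\in\mathcal S$. Let $B_0=\bigcup_{\rho\in\Sigma}\rho^{-1}\{t_0,\dots,t_{G+1}\}$.

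Let the query be a uniform $\rho\in\Sigma$, and let a document with label $y$ be a uniform point of $(t_y,t_{y+1})$. Score a document by the number of points of $\rho B_0$ below it. Since $\rho B_0$ contains the grid, every list is ranked correctly. Under $\theta^\sigma$, the score probabilities are the gaps of $\sigma\rho B_0$, and the law of $\sigma\rho$ is within $\varepsilon/2$ of uniform on $\Sigma$. So we would have $J_\ell\le\varepsilon$ for all $\ell$.
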